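# The Price of an Unbounded Feasible Region in Simple Bilevel Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

On an unbounded feasible region, the adaptive conditional gradient method of Giang for simple bilevel optimisation works on regions of diameter $\sigma_K\to\infty$, and its rate drops from $O(1/K)$ to $O(\sigma_K^2/K)$. We ask whether this loss can be avoided, as it can in single-level optimisation, and prove that it cannot. In an arbitrary norm, we determine up to absolute constants all complexity bounds attainable by first-order methods that are told neither the distance $R$ to a solution nor the accuracy $\epsilon$. The usual product $R^2\cdot\epsilon^{-1}$ must be replaced by its upper bound $\Phi(R^2)+\Phi^*(1/\epsilon)$ from Young's inequality, and every Young function $\Phi$ is attained by a suitable growth schedule. The same description holds in $\ell_p$, $p\ge2$, with a different exponent and up to a logarithm. In particular, the best bound depending only on $R^2/\epsilon$ is the square of the single-level one.

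## 1 Introduction

### 1.1 Problem Description

We consider the problem

$$\min_x\ f(x)\qquad\text{s.t.}\qquad x\in\arg\min_{z\in S}g(z),\tag{1}$$

where $f$ and $g$ are smooth and convex, and $S$ is closed, convex and possibly unbounded. We write $g^*$ and $f^*$ for the lower-level and upper-level optimal values.

The CG-BiO method of Jiang et al. [11] needs a target accuracy and a compact feasible region. Giang [6] removed the first requirement and kept the rate $O(1/K)$ at both levels. The same report removed the second requirement by optimising over growing regions, which gives a rate arbitrarily close to $O(1/K)$ but never equal to it. This suggests the following question.

> Is the loss caused by the growing regions, or must every method suffer it? If it is unavoidable, which guarantees remain possible?

### 1.2 Related Literature

On compact regions, Cao et al. [2] accelerated the cutting plane approach of [11]. Zhang et al. [16] obtained the Euclidean complexity $\tilde O(D/\sqrt\epsilon)$, where $D$ is the diameter. For unconstrained problems they restrict to a ball whose radius is assumed known. Their lower bounds for the one-sided criterion used here are inherited from single-level optimisation. They also showed that $|f(x)-f^*|$ admits no uniform rate, because a long chain can hide the lower-level solution set. Our hard instances build on that idea.

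Regularisation methods, such as those of Merchav et al. [13] and Boţ et al. [1], allow unbounded regions but trade the rate of one level against that of the other. Single-level conditional gradient methods on unbounded regions are studied in [5, 9, 15].

Carmon and Hinder [3] proved that an unknown distance has a logarithmic price in single-level stochastic optimisation, and a polynomial price when the Lipschitz constant is also unknown. That price is caused by noise. Here the oracle is exact and the smoothness constants are known.

Our lower bounds use the signed-coordinate instances of Guzmán and Nemirovski [8] and their randomised form due to Diakonikolas and Guzmán [4]. The smoothing in those papers is tuned to one scale and one horizon, and loses a logarithm in $\ell_\infty$, so we replace it by Lemma 4.1. Hinder and Jiang [10] give single-level lower bounds on a fixed infinite-dimensional instance. We know of no earlier lower bound on adapting to the distance in problem (1).

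### 1.3 Contribution and Outline

We answer the question in three ways.

1. In an arbitrary norm, the optimal complexity bounds are, up to absolute constants, exactly the functions
$$B_\Phi(R,\epsilon_f,\epsilon_g):=1+\Phi(L_gR^2)+\Phi^*(1/\epsilon_g)+\frac{L_fR^2}{\epsilon_f},\tag{2}$$
where $\Phi$ is a Young function (Theorems 3.3 and 4.4). The lower bound covers randomised methods. The price falls only on the lower-level accuracy: our method removes the factor $\sigma_K^2$ from the upper-level rate of [6].

2. In $\ell_p$, $2\le p<\infty$, the analogous statement holds up to one logarithm (Theorem 5.2). In the Euclidean case, no bound depending only on $R^2/\epsilon$ improves on the unaccelerated order $R^2/\epsilon$. Moreover, a dependence $\tilde O(1/\sqrt\epsilon)$ on the accuracy forces a dependence $\exp(R^{\Omega(1)})$ on the distance (Corollary 5.3).

3. In the sequence space $\ell_\infty$, the rate $O(1/K)$ is impossible even with instance-dependent constants. Every convergent deterministic method violates it on a fixed instance whose starting point is already optimal (Theorem 6.1).

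Section 2 fixes the model. Section 3 presents the method and Section 4 the matching lower bound. Section 5 treats $\ell_p$, and Section 6 treats fixed instances.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Let $(E,\|\cdot\|)$ be a real normed space, finite-dimensional except in Section 6. A function $h:E\to\mathbb R$ is *$L$-smooth* if $\|\nabla h(x)-\nabla h(y)\|_*\le L\|x-y\|$ for all $x,y$. We write $\bar h(x;s):=h(x)+\langle\nabla h(x),s-x\rangle$ and $a_+:=\max\{a,0\}$.

**Proposition 2.1** (see Nesterov [14, Theorem 2.1.5]). *A differentiable convex function $h$ is $L$-smooth if and only if $h(s)\le\bar h(x;s)+\frac L2\|s-x\|^2$ for all $x,s$.*

The proof is valid in any normed space. Consequently, a continuous convex function is $L$-smooth if and only if its restriction to every line, parametrised at unit speed, is $L$-smooth. This property passes to locally bounded pointwise limits.

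**Assumption 1.** The constants $L_f,L_g>0$ are fixed, and

1. $S\subseteq E$ is closed and convex, and contains the starting point $0$;
2. $f,g:E\to\mathbb R$ are convex, $f$ is $L_f$-smooth and $g$ is $L_g$-smooth;
3. problem (1) has a solution.

An *instance* is a problem satisfying Assumption 1. In finite dimension, $x^*$ denotes a solution of least norm and $R^*:=\|x^*\|$.

**Definition 1.** A *method* knows $E,S,L_f,L_g$ and may compute with them freely. In each oracle call it chooses a point of $E$ and receives the values and gradients of $f$ and $g$ there. After each number $K\ge1$ of calls it outputs a point $\hat x_K\in S$. Its choices are measurable functions of the earlier answers and of a random seed.

**Definition 2.** Let $R,\epsilon_f,\epsilon_g>0$. The *cost* $\mathcal C(R,\epsilon_f,\epsilon_g)$ of a method on a class of instances is the least integer $N\ge1$ with the following property. For every $K\ge N$ and every instance of the class with $R^*\le R$, with probability at least $2/3$,

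$$f(\hat x_K)-f^*\le\epsilon_f\qquad\text{and}\qquad g(\hat x_K)-g^*\le\epsilon_g.$$

The method is not told $R$, $\epsilon_f$ or $\epsilon_g$.

**Definition 3.** A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(u)/u\to\infty$. Its conjugate is $\Phi^*(v):=\sup_{u\ge0}\{uv-\Phi(u)\}$.

The conjugate is again a Young function, and Young's inequality $uv\le\Phi(u)+\Phi^*(v)$ holds.

### 2.2 Unbounded Adaptive Conditional Gradient Method

Throughout, $\alpha_k:=2/(k+2)$ and $A_k:=k(k+1)/2$, so that

$$A_{k+1}(1-\alpha_k)=A_k,\qquad A_{k+1}\alpha_k=k+1,\qquad A_{k+1}\alpha_k^2\le2.\tag{3}$$

The UACG-BiO method [6, Algorithm 6] uses *supports* $\beta_k\ge g^*$ and nested compact regions $\Delta_k$ that exhaust the space. It sets $x_{k+1}=x_k+\alpha_k(s_k-x_k)$, where $s_k$ minimises $\bar f(x_k;\cdot)$ over

$$\{s\in S\cap\Delta_k:\ \bar g(x_k;s)\le\beta_k\}.$$

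With suitable supports, both gaps are $O(\sigma_K^2/K)$ once $\Delta_K$ contains a solution, where $\sigma_K$ is the diameter of $\Delta_K$ [6, Theorem 5.7].

## 3 Penalised Adaptive Conditional Gradient Method

### 3.1 Proposed Method

We keep the supports, the cutting plane and the growing regions of [6]. We add a squared-norm penalty to the subproblem, in the spirit of the norm-regularised methods of [9], and we restart at doubling horizons.

---

**Algorithm 1:** One epoch of penalised ACG-BiO (PACG-BiO).

**Data:** horizon $N\ge1$, radius $\sigma\ge0$. **Result:** a point $x_N\in S$.

1. Set $y_0=0$. For $k=0,\dots,N-1$, compute
$$v_k\in\arg\min_{s\in S}\{(k+1)\bar g(y_k;s)+12L_g\|s\|^2\},\qquad y_{k+1}=y_k+\alpha_k(v_k-y_k).$$
2. Set $\beta=g(y_N)$, $\rho=\max\{\sigma,\|y_N\|\}$ and $x_0=0$.
3. For $k=0,\dots,N-1$, let $\chi_k=\{s\in S:\|s\|\le\rho,\ \bar g(x_k;s)\le\beta\}$ and compute
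$$s_k\in\arg\min_{s\in\chi_k}\{(k+1)\bar f(x_k;s)+6L_f\|s\|^2\},\qquad x_{k+1}=x_k+\alpha_k(s_k-x_k).$$

---

Every $\chi_k$ contains $y_N$, so the subproblems are solvable. Since $x_0=y_0$, an epoch uses $2N$ oracle calls.

Given a *schedule* $\{\sigma_N\}$, PACG-BiO runs the epochs $N=1,2,4,\dots$ with radii $\sigma_N$. It outputs the result of the last completed epoch, or $0$ if there is none. Epoch $N$ ends after $4N-2$ calls in total. Hence, after $K\ge2$ calls, the last completed epoch has $K/8<N\le K$.

### 3.2 Convergence Analysis

**Lemma 3.1.** *Let $h$ be convex and $L$-smooth. Let $s_0,\dots,s_{N-1}\in E$ be arbitrary, $x_0=0$ and $x_{k+1}=x_k+\alpha_k(s_k-x_k)$. Then*

$$A_Nh(x_N)\le\sum_{k<N}\big[(k+1)\bar h(x_k;s_k)+6L\|s_k\|^2\big],\qquad\|x_N\|^2\le\frac2{N+1}\sum_{k<N}\|s_k\|^2.$$

*Proof.* By (3), $A_kx_k=\sum_{i<k}(i+1)s_i$. For $k\ge1$, convexity gives $\|x_k\|^2\le A_k^{-1}\sum_{i<k}(i+1)\|s_i\|^2$, which implies the second claim. Since $\sum_{k>i}A_k^{-1}=2/(i+1)$, it also gives $\sum_{k<N}\|x_k\|^2\le2\sum_{k<N}\|s_k\|^2$. Therefore

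$$\sum_{k<N}\|s_k-x_k\|^2\le6\sum_{k<N}\|s_k\|^2.$$

By Proposition 2.1,

$$h(x_{k+1})\le(1-\alpha_k)h(x_k)+\alpha_k\bar h(x_k;s_k)+\tfrac L2\alpha_k^2\|s_k-x_k\|^2.$$

Multiplying by $A_{k+1}$, using (3) and summing proves the first claim. □

**Proposition 3.2.** *Under Assumption 1, Algorithm 1 satisfies*

$$g(y_N)-g^*\le\frac{24L_g(R^*)^2}{N+1},\qquad g(x_N)-g^*\le\frac{72L_g\max\{\sigma,R^*\}^2}{N+1}.$$

*If $R^*\le\sigma$, then also*

$$f(x_N)-f^*\le\frac{12L_f(R^*)^2}{N+1}.$$

*Proof.* In step 1, compare $v_k$ with $x^*$ and use $\bar g(y_k;x^*)\le g^*$. Lemma 3.1 gives

$$A_N(g(y_N)-g^*)+6L_g\sum_{k<N}\|v_k\|^2\le12L_gN(R^*)^2.$$

Both terms on the left are non-negative. This proves the first bound and shows that $\sum_k\|v_k\|^2\le2N(R^*)^2$. By Lemma 3.1, $\|y_N\|\le2R^*$, so $\rho\le2\max\{\sigma,R^*\}$.

In step 3, Lemma 3.1 and $s_k\in\chi_k$ give $g(x_N)\le\beta+12L_g\rho^2/(N+1)$. This proves the second bound.

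If $R^*\le\sigma$, then $x^*\in\chi_k$ for every $k$. Comparing $s_k$ with $x^*$ in Lemma 3.1 gives $A_Nf(x_N)\le A_Nf^*+6L_fN(R^*)^2$. □

**Theorem 3.3.** *Let $\Phi$ be a Young function and define $\sigma_N$ by $\Phi(L_g\sigma_N^2)=N/144$. On the class of all instances in all finite-dimensional normed spaces, PACG-BiO has cost*

$$\mathcal C\le2^{11}B_\Phi.$$

*Proof.* Let $R^*\le R$ and $K\ge1152\,B_\Phi(R,\epsilon_f,\epsilon_g)$. The last completed epoch has $N>144B_\Phi$. Thus $\Phi(L_gR^2)<N/144$, and so $R\le\sigma_N$. By Young's inequality,

$$\frac{L_g\sigma_N^2}{\epsilon_g}\le\frac N{144}+\Phi^*(1/\epsilon_g)\le\frac N{72}.$$

We also have $N\ge12L_fR^2/\epsilon_f$. Proposition 3.2 now gives both accuracies. □

**Remark 3.1.** Either piece of missing information would remove the loss. If $R$ is known, take $\sigma_N=R$. If $\epsilon_g$ is known, take $\sigma_N^2=\epsilon_gN/(72L_g)$. In both cases

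$$O(1+L_gR^2/\epsilon_g+L_fR^2/\epsilon_f)$$

calls suffice. The first bound of Proposition 3.2 shows that a single-level problem needs neither.

**Remark 3.2.** Each subproblem of Algorithm 1 reduces to a one-dimensional convex search over a radius $r$. For fixed $r$, it is a linear problem of the type used in [6], with the ball of radius $r$ as the region.

## 4 Optimality of Growing Regions

In this section $p\in[2,\infty]$ and $\nu:=1+2/p$, with $1/\infty=0$. The class consists of all instances with $S=E=\ell_p^n$, $n\ge1$. The case $p=\infty$, where $\nu=1$, will match Theorem 3.3.

### 4.1 Proposed Construction

We build a valley along which $f$ decreases and whose length cannot be detected in $K$ calls. A method that is prepared for a long valley must walk far. It then has a large lower-level error if the valley has length zero.

We need a smooth substitute for a maximum in which earlier terms hide later ones. For $a,b\ge0$ and $k\ge1$, let

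$$m_k(a,b):=\max_{0\le r\le1}\Big\{r^ka+\frac k{k+1}(1-r^{k+1})\,b\Big\}.$$

For non-negative functions $q_1,\dots,q_m$, define

$$H_m:=q_m,\qquad H_k:=m_k(q_k,H_{k+1})\quad(k<m),\qquad\mathcal M[q_1,\dots,q_m]:=H_1/27.$$

**Lemma 4.1.** *Let $q_1,q_2,\dots$ be non-negative, convex and $1$-smooth on a normed space, and put $M_m:=\mathcal M[q_1,\dots,q_m]$.*

1. *$M_m\le M_{m+1}$, and $\max_{k\le m}q_k/k\le27M_m\le\max_{k\le m}q_k$.*
2. *$M_m$ is convex and $1$-smooth.*
3. *If $q_j(x)\le\max_{i\le k}q_i(x)$ for all $k<j\le m$, then $M_m$ and $M_k$ have the same value and gradient at $x$.*

*Proof.* The function $m_k$ is continuous, convex and non-decreasing in each argument. For $b>0$, the maximum is attained at $r=\min\{1,a/b\}$. Moreover,

$$m_k(a,b)=a\ \text{ if }a\ge b,\qquad\max\Big\{a,\frac k{k+1}b\Big\}\le m_k(a,b)\le\max\{a,b\}.$$

These facts give claim 1 and the convexity of $M_m$.

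For smoothness, restrict all functions to a line of unit speed. By adding a constant to each $q_i$ and later letting it tend to zero, we may assume that they are positive. Put $C_k:=18+18\cdot2^{-k}$. We show by downward induction that $H_k'$ exists and is locally Lipschitz, and that

$$(H_k')^2\le2H_k,\qquad H_k''\le kC_k\quad\text{a.e.}\tag{4}$$

Every non-negative $1$-smooth function $q$ on a line satisfies $(q')^2\le2q$, so (4) holds for $k=m$.

For $k<m$, write $a=q_k$, $b=H_{k+1}$ and $r=\min\{1,a/b\}$. The function $r$ is locally Lipschitz. We have $r'=(a'-rb')/b$ where $r<1$, and $r'=0$ almost everywhere on $\{r=1\}$. Hence $r'(a-rb)=0$ almost everywhere, and

$$H_k'=r^ka'+\frac k{k+1}(1-r^{k+1})b'.$$

This identity holds everywhere because its right side is continuous. The two coefficients sum to at most $m_k(1,1)=1$, so the Cauchy–Schwarz inequality gives $(H_k')^2\le2H_k$. Differentiating again,

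$$H_k''=r^ka''+\frac k{k+1}(1-r^{k+1})b''+kr^{k-1}r'(a'-rb')\quad\text{a.e.}$$

Where $r<1$ we have $a=rb$, so $|a'-rb'|\le\sqrt{2rb}+r\sqrt{2b}\le2\sqrt{2rb}$. The last term is therefore at most $8kr^k$. Since $C_{k+1}\ge18$,

$$H_k''/k\le9r^k+(1-r^{k+1})C_{k+1}\le C_{k+1}+9r^k(1-2r)\le C_{k+1}+9\cdot2^{-k}=C_k.$$

This proves (4). Claim 2 follows because $C_1=27$.

For claim 3, let $i\le k$ attain $\max_{i\le k}q_i(x)$. Then $q_i(x)$ dominates all later terms, so $H_i(x)=q_i(x)$ and $M_m(x)=M_i(x)$. By claim 1, $M_m(x)=M_k(x)$. The non-negative differentiable function $M_m-M_k$ vanishes at $x$, and so does its gradient. □

**Proposition 4.2.** *For each $K\ge1$ there are a space $\ell_p^n$, with points $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and a random family $\{g_T\}_{T\ge0}$ of non-negative, convex, $1$-smooth functions on it with the following properties.*

1. *Every zero of $g_T$ has $t\le T$, and $g_T$ has a zero $(T,y)$ with $\|y\|_p=T$.*
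2. *$g_0(t,y)\ge2^{-14}\,t_+^2/K^\nu$ everywhere.*
3. *Fix any randomised procedure making $K$ first-order queries. With probability at least $9/10$, its queries and their answers are the same on all the functions $g_T$.*

*Proof.* Let $d=\lceil512K^3\ln(20K^2)\rceil$ and $n=1+Kd$. Write $y=(y_1,\dots,y_K)$ with $y_i\in\mathbb R^d$. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $\{\pm1\}^d$, and set

$$\tau=K^{-1/p},\qquad|y|=(Kd)^{1/p-1/2}\|y\|_2,\qquad\lambda_i(x)=d^{1/p-1}\langle\xi_i,y_i\rangle.$$

By Hölder's inequality, both $|y|$ and $|\lambda_i(x)|$ are at most $\|y\|_p$.

Let $q_0$ be half the squared distance to the cone $\{|y|\le t\}$, measured in the Euclidean norm $((t^2+|y|^2)/2)^{1/2}$. This norm is at most $\|x\|_p$, so $q_0$ is convex and $1$-smooth on $\ell_p^n$. The function $|y|-t$ is $2$-Lipschitz in this Euclidean norm, so $q_0\ge\frac18(|y|-t)_+^2$.

For $1\le i\le K+1$, let $q_i=\frac18(z_i)_+^2$, where

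$$z_i=\Big(1-\frac i{2K}\Big)\tau t+\lambda_i(x)\quad(i\le K),\qquad z_{K+1}=\frac{\tau(t-T)}4.$$

Each $z_i$ is affine and $2$-Lipschitz, so each $q_i$ is convex and $1$-smooth. Define

$$g_T:=\mathcal M[q_0,q_1,\dots,q_{K+1}].$$

*Properties 1 and 2.* By Lemma 4.1, the zeros of $g_T$ are the common zeros of the $q_i$, so they have $t\le T$. The point with $t=T$ and $y_i=-T(Kd)^{-1/p}\xi_i$ has $|y|=\|y\|_p=T$ and $\lambda_i=-\tau T$. It is therefore a zero. Also,

$$g_0\ge\frac{q_{K+1}}{27(K+2)}\ge\frac{\tau^2t_+^2}{128\cdot81K}\ge\frac{2^{-14}t_+^2}{K^\nu}.$$

*Property 3.* Consider an auxiliary run in which query $k$ is answered using $\mathcal M[q_0,\dots,q_k]$. In this run, query $k$ is independent of $\xi_k,\dots,\xi_K$. For a fixed point $x$, Hoeffding's inequality gives

$$\mathbb P\Big(|\lambda_i(x)|>\frac{\tau|y|}{16K}\Big)\le2e^{-d/(512K^3)}\le\frac1{10K^2}.$$

Thus, with probability at least $9/10$, query $k$ satisfies $|\lambda_i(x)|\le\tau|y|/(16K)$ for all $1\le k\le i\le K$. Assume this event, and let $x=(t,y)$ be query $k$.

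- If $|y|\ge4t$, then for every $j>k$ we have $z_j\le t_++|y|/16\le\frac34|y|\le|y|-t$. Hence $q_j(x)\le q_0(x)$.
- If $|y|<4t$, then $|\lambda_i(x)|\le\tau t/(4K)$ for $k\le i\le K$. Hence $z_k\ge z_j$ for $k<j\le K$, and $z_k\ge\tau t/4\ge z_{K+1}$. So $q_j(x)\le q_k(x)$ for every $j>k$.

By claim 3 of Lemma 4.1, the auxiliary answer is the true answer of $g_T$ for every $T\ge0$. By induction on $k$, the run on each $g_T$ equals the auxiliary run. □

### 4.2 Complexity Analysis

The key inequality links two tasks that appear unrelated: solving distant instances crudely, and solving nearby instances accurately.

**Proposition 4.3.** *For every method and all positive $R,R',\epsilon,\delta_1,\delta_2,\delta_3$,*

$$\max\{\mathcal C(R,\delta_1,\delta_2),\ \mathcal C(R',\delta_3,\epsilon)\}^\nu\ge2^{-18}L_gR^2/\epsilon,\tag{5}$$

$$\mathcal C(R,\epsilon,\delta_2)^\nu\ge2^{-16}L_fR^2/\epsilon.\tag{6}$$

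*If $\delta_1\le R/4$, then (5) also holds on the subclass with $\|\nabla f(0)\|_*\le1$.*

*Proof.* Let $K$ be the maximum in (5), which we may assume finite, and take the family of Proposition 4.2. Put $f(t,y)=-4\delta_1t/R$, and consider two lower-level objectives.

For $g=L_gg_{R/2}$, we have $f^*=-2\delta_1$ and $R^*\le R$. With probability at least $2/3$, the upper-level gap of $\hat x_K$ is at most $\delta_1$. This means that its first coordinate satisfies $t\ge R/4$.

For $g=L_gg_0$, the starting point is a solution. With probability at least $2/3$, we have $L_gg_0(\hat x_K)\le\epsilon$.

Use the same seed in both runs. With probability at least $9/10$, their outputs coincide. The three events therefore have a common outcome, and property 2 gives

$$\epsilon\ge2^{-14}L_g(R/4)^2/K^\nu.$$

This is (5). The last assertion holds because $\|\nabla f\|_*=4\delta_1/R$.

For (6), let $K=\mathcal C(R,\epsilon,\delta_2)+1$. On $\ell_p^{n-1}$, take $g\equiv0$ and $f(y)=L_fg_R(R,y)$. Then $f^*=0$ and $R^*\le R$. Regard the output $\hat y$ after $K-1$ calls as one more query. With probability at least $9/10$,

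$$f(\hat y)=L_fg_0(R,\hat y)\ge2^{-14}L_fR^2/K^\nu.$$

With probability at least $2/3$, $f(\hat y)\le\epsilon$. Since $K^\nu\le4\,\mathcal C(R,\epsilon,\delta_2)^\nu$, we obtain (6). □

**Theorem 4.4.** *For every method whose cost is finite everywhere, there is a Young function $\Phi$ such that*

$$\mathcal C(R,\epsilon_f,\epsilon_g)^\nu\ge2^{-20}B_\Phi(R,\epsilon_f,\epsilon_g)\qquad\text{for all }R,\epsilon_f,\epsilon_g>0.$$

*In particular, $\epsilon_g^{1/\nu}\,\mathcal C(R,\epsilon_f,\epsilon_g)\to\infty$ as $\epsilon_g\to0$, for every fixed $R$ and $\epsilon_f$. For $p=\infty$, there is a schedule with which PACG-BiO has cost at most $2^{31}\mathcal C$, simultaneously for all $R,\epsilon_f,\epsilon_g$.*

*Proof.* Define

$$P(R)=2^{18}\inf_{\delta_1,\delta_2}\mathcal C(R,\delta_1,\delta_2)^\nu,\qquad Q(\epsilon)=2^{18}\inf_{R',\delta_3}\mathcal C(R',\delta_3,\epsilon)^\nu.$$

By (5), $L_gR^2/\epsilon\le P(R)+Q(\epsilon)$ for all $R,\epsilon>0$. Set

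$$\Phi(u):=\sup_{\epsilon>0}\big(u/\epsilon-Q(\epsilon)\big)_+.$$

This function is convex and vanishes at $0$. It is finite because $\Phi(L_gR^2)\le P(R)$. The inequality $\Phi(u)\ge u/\epsilon-Q(\epsilon)$ shows both that $\Phi(u)/u\to\infty$ and that $\Phi^*(1/\epsilon)\le Q(\epsilon)$. Together with (6),

$$B_\Phi\le(1+2^{18}+2^{18}+2^{16})\,\mathcal C^\nu\le2^{20}\mathcal C^\nu.$$

The remaining claims follow from $\Phi^*(v)/v\to\infty$ and Theorem 3.3. □

**Remark 4.1.** In the proof of (5), the method may be told all of $f$ and the value $g^*$. The proof also works when $S$ is the ball of radius $R$. It is therefore an obstruction to warm starts as well. A method that guarantees upper-level progress across this ball has lower-level error of order $L_gR^2/K^\nu$ on some instance that starts at the solution.

**Remark 4.2.** The obstruction does not depend on $f$ being linear or unbounded below. For $p=2$, take $f(t,y)=\frac12(t-R)^2+\frac12\|y\|_2^2$. With $g=L_gg_0$, the solution is still $0$. With $g=L_gg_{R/2}$, we have $R^*\le R$ and $f^*\le R^2/4$. An upper-level gap of at most $R^2/32$ again forces $t\ge R/4$.

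## 5 Euclidean and $\ell_p$ Norms

When the norm permits acceleration, growing regions remain optimal up to a logarithm. We use the *normalised class*: $E=\ell_p^n$ with $n$ arbitrary, $L_f=L_g=1$ and $\|\nabla f(0)\|_*\le1$. For $R\ge1$ and $0<\epsilon\le1/4$, we write

$$\mathcal C(R,\epsilon):=\mathcal C(R,\epsilon,\epsilon),\qquad Y_\Phi(R,\epsilon):=1+\Phi(R^2)+\Phi^*(1/\epsilon).$$

### 5.1 Proposed Method

Let $2\le p<\infty$. We combine the accelerated bundle-level iteration of Lan [12] with bisection on the levels, as in [16].

---

**Algorithm 2:** Level test, $\mathrm{Level}(a,b)$.

**Data:** horizon $N$, radius $\sigma$, levels $a\in\mathbb R\cup\{\infty\}$ and $b\in\mathbb R$. **Result:** a point $x_N\in S$, or **fail**.

Set $x_0=z_0=0$ and $Z_0=\{z\in S:\|z\|\le\sigma\}$. For $k=0,\dots,N-1$:

1. Compute $w_k=(1-\alpha_k)x_k+\alpha_kz_k$.
2. Let $Z_{k+1}=\{z\in Z_k:\bar f(w_k;z)\le a,\ \bar g(w_k;z)\le b\}$. If it is empty, **fail**.
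3. Let $z_{k+1}$ be its point of least norm, and compute $x_{k+1}=(1-\alpha_k)x_k+\alpha_kz_{k+1}$.

---

To *bisect* an interval, we repeat the following $\lceil\log_2(3N^2)\rceil$ times. We test the midpoint, which becomes the lower endpoint if the test fails and the upper endpoint otherwise. The result is the final upper endpoint.

An epoch with horizon $N$ and radius $\sigma$ has three steps.

1. Compute $b_0=\min_{z\in Z_0}\bar g(0;z)$. Bisect $[b_0,b_0+\sigma^2]$ using $\mathrm{Level}(\infty,\cdot)$, with result $b$. Set $\beta=b+8\sigma^2/N^\nu$.
2. Bisect $[f(0)-\sigma^2,f(0)+2\sigma^2]$ using $\mathrm{Level}(\cdot,\beta)$, with result $a$.
3. Return $\mathrm{Level}(a,\beta)$, or $0$ if it fails.

An epoch uses $O(N\log(2N))$ calls. As before, we run $N=1,2,4,\dots$ with radii $\sigma_N$ and output the last completed result.

### 5.2 Convergence Analysis

**Lemma 5.1.** *If $\sigma\ge\max\{1,R^*\}$, an epoch returns a point at which both gaps are at most $17\sigma^2/N^\nu$.*

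*Proof.* Put $e=\sigma^2/N^\nu$, and consider a level test that does not fail. The midpoint of $z_k$ and $z_{k+1}$ lies in $Z_k$, so its norm is at least $\|z_k\|$. Clarkson's inequality [7] states that, for $p\ge2$,

$$\Big\|\frac{u+v}2\Big\|^p+\Big\|\frac{u-v}2\Big\|^p\le\frac{\|u\|^p+\|v\|^p}2.$$

It gives $\|z_{k+1}-z_k\|^p\le2^{p-1}(\|z_{k+1}\|^p-\|z_k\|^p)$. Summing and applying Hölder's inequality,

$$\sum_{k<N}\|z_{k+1}-z_k\|^2\le4\sigma^2N^{1-2/p}.$$

Smoothness at $w_k$ and convexity give

$$g(x_{k+1})\le(1-\alpha_k)g(x_k)+\alpha_kb+\tfrac12\alpha_k^2\|z_{k+1}-z_k\|^2,$$

and likewise for $f$ and $a$. By (3),

$$g(x_N)\le b+8e,\qquad f(x_N)\le a+8e.\tag{7}$$

A test with $a\ge f^*$ and $b\ge g^*$ cannot fail, since $x^*\in Z_k$ for all $k$.

By Proposition 2.1 and $\sigma\ge\max\{1,R^*\}$, the two initial intervals contain $g^*$ and $f^*$, respectively. During the first bisection, the lower endpoint stays at most $g^*$, and the test at the upper endpoint does not fail. The final interval has length at most $e$, so $b\le g^*+e$. By (7), $g^*\le\beta\le g^*+9e$.

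The same argument now applies to the second bisection. It gives $a\le f^*+e$, and $\mathrm{Level}(a,\beta)$ does not fail. Applying (7) completes the proof. □

**Theorem 5.2.** *Consider the normalised class with $p\in[2,\infty]$.*

1. *For every Young function $\Phi$, some deterministic method has $\mathcal C=O\big(Y_\Phi^{1/\nu}\log(2Y_\Phi)\big)$, with an absolute constant. For $p=\infty$, the logarithm can be omitted.*
2. *For every method of finite cost, some Young function $\Phi$ satisfies $\mathcal C\ge(2^{-20}Y_\Phi)^{1/\nu}$.*

*Proof.* For $p=\infty$, claim 1 follows from Theorem 3.3, since $B_\Phi\le2Y_\Phi$ by Young's inequality.

For $p<\infty$, define $\sigma_N$ by $\Phi(\sigma_N^2)=N^\nu/34$. Whenever $N^\nu\ge34Y_\Phi$, we have $\sigma_N\ge R$, and Young's inequality gives $\sigma_N^2/\epsilon\le N^\nu/17$. By Lemma 5.1, each such epoch has both gaps at most $\epsilon$. Summing the calls up to the first such epoch proves claim 1.

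For claim 2, Proposition 4.3 gives

$$\max\{\mathcal C(R,1/4),\ \mathcal C(1,\epsilon)\}^\nu\ge2^{-18}R^2/\epsilon.\tag{8}$$

Repeat the proof of Theorem 4.4 with $P(R)=2^{18}\mathcal C(R,1/4)^\nu$, $Q(\epsilon)=2^{18}\mathcal C(1,\epsilon)^\nu$ and the supremum restricted to $\epsilon\le1/4$. The resulting $\Phi$ is non-decreasing and finite on $[1,\infty)$, hence finite everywhere. Both $P(R)$ and $Q(\epsilon)$ are at most $2^{18}\mathcal C(R,\epsilon)^\nu$. □

For comparison, a known radius $\sigma=R$ gives cost $\tilde O((R^2/\epsilon)^{1/\nu})$ by Lemma 5.1 and Remark 3.1.

**Corollary 5.3.** *On the normalised class with $p\in[2,\infty]$, the following hold.*

1. *Let $a,b>0$. The cost $O(R^a\epsilon^{-b})$ is attainable if $2/a+1/b<\nu$ and unattainable if $2/a+1/b>\nu$. For $p=\infty$, it is also attainable in the case of equality.*
2. *If $\mathcal C(R,\epsilon)\le\psi(R^2/\epsilon)$ for some function $\psi$, then $\psi(\kappa)=\Omega(\kappa^{2/\nu})$. This order is attained, up to a logarithm when $p<\infty$.*
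3. *If $\mathcal C(1,\epsilon)=O(\epsilon^{-1/\nu}\log^k(1/\epsilon))$ for some $k>0$, then $\mathcal C(R,1/4)\ge\exp(cR^{2/(k\nu)})$ for some $c>0$ and all large $R$.*

*Proof.* For claim 1, put $R=\kappa^{1/a}$ and $\epsilon=\kappa^{-1/b}$ in (8). A cost $O(R^a\epsilon^{-b})$ gives $\kappa^{2/a+1/b}=O(\kappa^\nu)$ as $\kappa\to\infty$. Conversely, take $\Phi(u)=u^r/r$, so that $\Phi^*(v)=v^{r'}/r'$ with $1/r+1/r'=1$. If $2/a+1/b\le\nu$, we can choose $r>1$ with $2r\le a\nu$ and $r'\le b\nu$. Both can be made strict when the assumed inequality is strict, which absorbs the logarithm.

For claim 2, put $4R^2=1/\epsilon=\kappa$ in (8) to obtain $\psi(\kappa)^\nu\ge2^{-20}\kappa^2$. The upper bound follows from $\Phi(u)=u^2/2$.

For claim 3, take $\log(1/\epsilon)=c'R^{2/(k\nu)}$ with $c'$ so small that $\mathcal C(1,\epsilon)^\nu<2^{-18}R^2/\epsilon$ for large $R$. Then (8) gives $\mathcal C(R,1/4)^\nu\ge2^{-18}R^2/\epsilon$. □

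## 6 Failure of the Rate $O(1/K)$ on a Fixed Instance

The instances of Section 4 depend on $K$, so they leave open a rate $O(1/K)$ with an instance-dependent constant. We now exclude this in the space $E=S=\ell_\infty$ of bounded sequences, with $L_f=L_g=1$. Call a deterministic method *consistent* if, on every instance,

$$g(\hat x_K)\to g^*\qquad\text{and}\qquad\limsup_Kf(\hat x_K)\le f^*.$$

**Theorem 6.1.** *For every consistent deterministic method, there is an instance with linear $f$ for which $0$ is a solution and*

$$\limsup_{K\to\infty}K\,\big(g(\hat x_K)-g^*\big)=\infty.$$

*Conversely, for every positive sequence $\omega_K\to\infty$, some deterministic method satisfies $g(\hat x_K)-g^*=O(\omega_K/K)$ and $f(\hat x_K)-f^*\le O(1/K)$ on every instance.*

*Proof.* For the converse, run PACG-BiO with $\sigma_N^2=\inf_{K\ge N}\omega_K$. Exact minimisers may not exist, so solve the subproblems of steps 1 and 3 with additive errors $L_g$ and $L_f$. The proof of Proposition 3.2 then holds with $(R^*)^2$ replaced by $\|x^*\|^2+1$, for any solution $x^*$.

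For the first claim, write points as $(s,t,y)\in\mathbb R\times\mathbb R\times\ell_\infty$ and let $f=-s$. For $j\ge1$, define

$$\Gamma_j=\{(s,t):0\le s\le1/j,\ t\ge j^2s\},\qquad D_j(s,t,y)=\tfrac14\operatorname{dist}_2\big((s,t),\Gamma_j\big)^2.$$

The sets $\Gamma_j$ decrease and contain $(0,0)$. Each $D_j$ is convex and $1$-smooth. Let $c_k=(1+1/k)/16$, which decreases strictly and lies in $(1/16,1/8]$.

*Construction.* List the queries and outputs of the method alternately as $u_1,u_2,\dots$, so that $u_{2K}=\hat x_K$. Write $u_k=(s_k,t_k,y^k)$. This point is determined by the answers at earlier points. Starting with stage $j_1=1$, we treat $u_k$ as follows.

1. Choose $\eta_k\in(0,1]$ such that $\eta_kD_{j_k}(u_l)\le v_l$ for all $l<k$. Set $q_{2k-1}=\eta_kD_{j_k}$.
2. Let $\mu_k$ be the supremum of $(t_k+|y_i^k|)_+^2$ over $i\notin\{i_1,\dots,i_{k-1}\}$. Choose such an index $i_k$ with $c_k(t_k+|y_{i_k}^k|)_+^2\ge c_{k+1}\mu_k$. Choose a sign $\xi_k$ with $\xi_ky_{i_k}^k=|y_{i_k}^k|$. Set $q_{2k}=c_k(t+\xi_ky_{i_k})_+^2$.
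3. Set $v_k=\max\{q_{2k-1}(u_k),q_{2k}(u_k)\}$. If $u_k$ is a query, answer it using $f$ and $\mathcal M[q_1,\dots,q_{2k}]$.
4. Set $j_{k+1}=j_k+1$ if $k$ is even and $t_k\ge j_k/2$. Otherwise set $j_{k+1}=j_k$.

Step 1 is always possible. Indeed, $v_l=0$ implies $t_l\le0$ and $(s_l,t_l)\in\Gamma_{j_l}$. Then $(s_l,t_l)=(0,0)$, so every $D_j$ vanishes at $u_l$.

*The limiting function.* Each $q_i$ is non-negative, convex and $1$-smooth, and vanishes at $0$. Hence $q_i(x)\le\frac12\|x\|^2$. By Lemma 4.1, the increasing limit

$$g:=\lim_{m\to\infty}\mathcal M[q_1,\dots,q_m]$$

is convex and $1$-smooth. It satisfies $g\ge q_i/(27i)$, and its zeros are the common zeros of the $q_i$. In particular $g^*=g(0)=0$.

Steps 1 and 2 ensure that $q_i(u_k)\le v_k$ for all $i>2k$. By Lemma 4.1, the non-negative function $g-\mathcal M[q_1,\dots,q_{2k}]$ vanishes at $u_k$, and hence so does its gradient. The constructed run is therefore the true run of the method on $(f,g)$.

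*The stages diverge.* Suppose that $j_k=j$ for all large $k$. Define $\theta\in\ell_\infty$ by $\theta_{i_k}=-\xi_k$, with all other entries zero. Then $(1/j,\,j,\,j\theta)$ is a zero of $g$, and every zero has $s\le1/j$. So $(f,g)$ is an instance with $f^*=-1/j$.

Consistency gives $\liminf_Ks_{2K}\ge1/j$. It also gives $D_j(\hat x_K)\to0$, because $g$ dominates a positive multiple of $D_j$. Together these imply $\liminf_Kt_{2K}\ge j$. Step 4 would then increase the stage, a contradiction.

*Conclusion.* Since $j_k\to\infty$, every zero of $g$ has $s=0$. Thus $0$ solves problem (1). For each $j$, stage $j$ ends at an output $\hat x_K$ with $t_{2K}\ge j/2$, and there

$$K\,g(\hat x_K)\ge\frac{K\,q_{4K}(u_{2K})}{27\cdot4K}\ge\frac{j^2}{6912}.$$

Letting $j\to\infty$ proves the claim. □

## 7 Conclusion

A first-order method for simple bilevel optimisation can do without the target accuracy or without a bound on the distance to a solution, but doing without both has a price. In an arbitrary norm, that price is exactly the passage from a product to its bound in Young's inequality, up to absolute constants. The growing regions of [6] are thus an optimal design: a penalised version with a schedule fixed in advance matches every first-order method, for all distances and accuracies at once.

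Our results count oracle calls, and the uniform lower bounds use a dimension that grows with the number of calls. For $p<\infty$, a logarithmic gap remains between the upper and lower bounds. The fixed-instance theorem is proved for deterministic methods in $\ell_\infty$ only.
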